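\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Domain of the Strong Subdifferential: a Sharp Dimension Bound
and the Limits of Generalized Fritz-John Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n\ge2$, and let $h:\R^n\to\R$ be a $C^1$ function that is strongly
quasiconvex with modulus $\gamma>0$ and has a locally $\alpha$-H\"older
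gradient, $0\le\alpha\le1$. Consider the points at which the strong
subdifferential $\partial^K_{\beta,\gamma}h$, taken with the same $\gamma$, is
nonempty for some $\beta>0$ and some neighborhood $K$. We prove that the least
possible Hausdorff dimension of this set is exactly $1+(n-1)\alpha$. In
particular, the set can be one-dimensional, although it has been stated to be
the whole space. For such parameters, the generalized Fritz-John condition of
Lara and Ramos can fail for an open set of linear objectives and almost every
right-hand side in an open set, even with two $C^1$ strongly quasiconvex
constraints whose gradients are independent at the solution.
\end{abstract}

\section{Introduction}

The sublevel sets of a differentiable strongly quasiconvex function, in the
sense of Polyak \cite{P}, are curved. When such a function is used as a
constraint, the curvature turns a first-order optimality condition into a
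quadratic growth estimate. The strong subdifferential
$\partial^K_{\beta,\gamma}h$ of Kabgani and Lara \cite{KL} records this
information. It depends on a step parameter $\beta$, a modulus $\gamma$ and a
test set $K$, and it has been used to design subgradient methods \cite{CLM}.

Lara and Ramos \cite{LR} built Karush-Kuhn-Tucker (KKT) and Fritz-John (FJ)
conditions on this notion, and proved their necessity under a constraint
qualification called (GCQ). They also showed that regular subgradients are
strong subgradients once $K$ is cut down to the sublevel set
\cite[Proposition 1]{LR}. One may ask whether, at least for a $C^1$ constraint
with nonzero gradient, (GCQ) is automatic when $K$ is a full neighborhood of the
point. This would follow from a statement attributed to
\cite[Corollary 38]{KL} and recorded as property $(P3)$ in \cite{LR} and as
\cite[Proposition 27]{GLM}: a lower semicontinuous strongly quasiconvex function
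with modulus $\gamma$ has $\partial^K_{\beta,\gamma}h(x)\neq\emptyset$ at every
point of $K$ where it is finite.

In this paper, we show that this statement is false in every dimension $n\ge2$,
and we determine how badly it fails. Let $h:\R^n\to\R$ be strongly quasiconvex
with modulus $\gamma$ and of class $C^{1,\alpha}$. We prove that, for small
$\beta$, the set $\partial^{\R^n}_{\beta,\gamma}h$ is nonempty on a set of
positive Hausdorff measure in dimension
\[
 1+(n-1)\alpha .
\]
We then construct functions for which this dimension is not exceeded, even if
$\beta$ and the neighborhood $K$ are chosen freely at each point. For one
constraint, the same number is the least possible dimension of the set of points
at which (GCQ) holds for such parameters. With two constraints, the generalized
FJ condition can fail for almost all data in an open set.

These results keep the parameter $\gamma$ equal to the given modulus. For $C^1$
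functions, a smaller parameter restores nonemptiness if $\beta$ may depend on the
function and the point. An explicit analytic example shows that it does not if
$\beta$ is fixed in advance.

The closest earlier results known to us concern proximal subgradients. Clarke,
Ledyaev and Wolenski \cite{CLW} gave a $C^1$ function on $\R$ that has them only
on a null set, and Benoist \cite{B} gave Lipschitz functions that have them only
on a countable set. These examples do not transfer to our setting, because
$(P3)$ is true for continuous functions on $\R$
(Proposition~\ref{prop:circum}). On the positive side, proximal points are known
to carry strong subgradients \cite[Proposition 35]{GLM}. Since
$x\mapsto x+\beta\nabla h(x)$ maps these points onto $\R^n$, this yields the
weaker lower bound $n\alpha$.

Our lower bound uses sliding spheres, in the spirit of the
Alexandrov--Bakelman--Pucci method \cite{CC}. The construction borrows from Nash
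\cite{N} the use of fast oscillations and of rank-one decompositions. It also
concentrates curvature on small sets by Baire category, as happens for typical
convex surfaces and functions \cite{Z,BS}. The additional difficulty here is to
create strong concavity at most points while all level sets stay curved. This is
done with the trigonometric polynomial of Lemma~\ref{lem:profile}.

The paper is organized as follows. Section~\ref{sec:2} fixes the notation and
recalls the facts that we need. Section~\ref{sec:3} gives conditions for the
existence of strong subgradients and proves the lower bound.
Section~\ref{sec:4} shows that the bound is attained. Section~\ref{sec:5}
contains the consequences for optimality conditions, and Section~\ref{sec:6}
concludes.

\section{Preliminaries}\label{sec:2}

\subsection{Notation and basic tools}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\B(x,r)$ for a closed
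ball, $e_1,e_2,\dots$ for the standard basis vectors, $a^+:=\max\{a,0\}$ and
$S_h(x):=\{y: h(y)\le h(x)\}$. For a symmetric matrix $H$ we set
$H[v]:=\ip{Hv}{v}$, and $\succeq$, $\succ$ denote the semidefinite order.

For $\alpha\in[0,1]$, $C^{1,\alpha}$ is the space of $C^1$ functions on $\R^n$
with locally $\alpha$-H\"older gradient, so that $C^{1,0}=C^1$. It carries the
topology of $C^{1,\alpha}$ convergence on every ball, which is completely
metrizable.

We denote by $\cH^s$ and $\dim$ the Hausdorff measure and dimension. The content
$\cH^s_\infty(F)$ is the infimum of $\sum_i(\operatorname{diam}U_i)^s$ over the
countable open covers of $F$. It is subadditive, and it vanishes exactly when
$\cH^s(F)$ does. A set of content less than $\varepsilon$ lies in an open set of
content less than $\varepsilon$.

\subsection{Strong quasiconvexity}

Throughout, $\gamma>0$. A function $h$ is \emph{strongly quasiconvex with modulus
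$\gamma$} on a convex set $C$ if
\begin{equation}\label{eq:sqc}
 h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}
 -\lambda(1-\lambda)\frac\gamma2\|x-y\|^2,
 \quad\forall\,x,y\in C,\ \lambda\in[0,1].
\end{equation}
Let $\cQ_\gamma$ be the class of $C^1$ functions with this property on $\R^n$. We
use three facts.

\begin{itemize}
\item[(F1)] A function that is $C^1$ near $C$ satisfies \eqref{eq:sqc} if and
only if, for all $x,y\in C$,
\[
 h(y)\le h(x)\ \Longrightarrow\ \ip{\nabla h(x)}{y-x}\le-\frac\gamma2\|y-x\|^2 .
\]
\item[(F2)] \cite[Theorem 4]{HL} If $h$ satisfies \eqref{eq:sqc}, $y,z\in C$,
$w=z+t(y-z)$ with $0<t\le1$, and $h(z)\le h(w)$, then
$h(y)\ge h(w)+\frac\gamma4(1-t^2)\|y-z\|^2$.
\item[(F3)] If $h\in\cQ_\gamma$ is $C^2$ and $v\perp\nabla h(x)$, then
$\nabla^2h(x)[v]\ge\gamma\|v\|^2$.
\end{itemize}

Fact (F3) follows from \eqref{eq:sqc} at the midpoint of $x\pm tv$. Necessity in
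(F1) follows by letting $\lambda\downarrow0$ and goes back to \cite{VNC}.
Sufficiency with the same modulus is due to Bao and Nam; see
\cite[Corollary 3.2]{M} and the comments after it.

For completeness, here is a short proof of sufficiency. Parametrize a segment of
$C$ by arc length as $[a_0,b_0]$, and fix $z\in(a_0,b_0)$ and $\gamma'<\gamma$.
Maximize
\[
 F(a,b):=\frac{\gamma'}2(z-a)(b-z)-\max\{h(a),h(b)\}
\]
on $[a_0,z]\times[z,b_0]$. If $a<z<b$, the right derivative of $F(a+t,b-t)$ at
$t=0$ is at least $\frac12(\gamma-\gamma')(b-a)>0$. So the maximum occurs where
$a=z$ or $b=z$, whence $F(a_0,b_0)\le-h(z)$. Now let $\gamma'\uparrow\gamma$.

For $h\in\cQ_\gamma$, (F1) says that
\begin{equation}\label{eq:ball}
 S_h(x)\subset\B\big(x-\nabla h(x)/\gamma,\ \|\nabla h(x)\|/\gamma\big).
\end{equation}
Hence $h$ has compact sublevel sets, and its unique minimizer $x^*$ is its only
critical point.

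\section{Existence of Strong Subgradients}\label{sec:3}

We state the definition of \cite{KL} with the subgradient written as $\beta p$.

\begin{definition}
Let $\beta>0$ and $x\in K\subset\R^n$. Then
$\beta p\in\partial^K_{\beta,\gamma}h(x)$ if, for all $d\in K-x$ and
$\lambda\in[0,1]$,
\begin{equation}\label{eq:sd}
 \big(h(x+d)-h(x)\big)^+\ge\lambda\Big(\ip pd+\frac\gamma2\|d\|^2\Big)
 -\frac{\lambda^2}2\Big(\gamma+\frac1\beta\Big)\|d\|^2 .
\end{equation}
\end{definition}

The condition on $p$ gets weaker when $\beta$ decreases or $K$ shrinks. We prove
lower bounds for the smaller of the following two sets and upper bounds for the
larger one:
\begin{align*}
 \cD^\beta(h)&:=\{x:\ \partial^{\R^n}_{\beta,\gamma}h(x)\neq\emptyset\},\\
 \cD(h)&:=\{x:\ \partial^{K}_{\beta,\gamma}h(x)\neq\emptyset
 \text{ for some $\beta>0$ and some neighborhood $K$ of $x$}\}.
\end{align*}

\subsection{Necessary conditions}

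\begin{lemma}\label{lem:nec}
Let $h$ be $C^1$ near $x$ with $\nabla h(x)\ne0$, let $K$ be a neighborhood of
$x$, and let $\beta p\in\partial^K_{\beta,\gamma}h(x)$. Then
$p=\theta\nabla h(x)$ with $\theta\in(0,1]$. If $h$ is $C^2$ near $x$, then also
$\theta\,\nabla^2h(x)[v]\ge\gamma\|v\|^2$ for all $v\perp\nabla h(x)$.
\end{lemma}

\begin{proof}
Take $\lambda=1$ and $d=tw$ in \eqref{eq:sd}, and let $t\downarrow0$. We get
$\ip pw\le\ip{\nabla h(x)}w^+$ for all $w$, so $p=\theta\nabla h(x)$ with
$\theta\in[0,1]$. If $x+d\in K\cap S_h(x)$, dividing \eqref{eq:sd} by $\lambda$
and letting $\lambda\downarrow0$ gives
\[
 \theta\ip{\nabla h(x)}d\le-\frac\gamma2\|d\|^2 .
\]
The choice $d=-t\nabla h(x)$, with $t>0$ small, shows that $\theta>0$. For the
last claim, use a curve $d(t)=tv+o(t)$ with $h(x+d(t))=h(x)$. Along it,
$\ip{\nabla h(x)}{d(t)}=-\frac{t^2}2\nabla^2h(x)[v]+o(t^2)$ by Taylor's formula.
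\end{proof}

This already refutes $(P3)$ for any parameters prescribed in advance.

\begin{example}[Emptiness on an open set]\label{ex:1}
Let $\beta>0$ and $\gamma'\in(0,1]$. Set $\Lambda:=4/\gamma'$,
$A:=\max\{10e^\Lambda,1/\beta\}$ and
\[
 h(x):=x_1^2-Ae^{-\Lambda x_2},\qquad K:=[-1,1]^2 .
\]
We claim that $h$ is strongly quasiconvex on $K$ with modulus $1$, and that
$\partial^K_{\beta,\gamma'}h$ is empty on $(-1,1)\times(-1,0]$.

Let $x,y\in K$ with $h(y)\le h(x)$. Put $d:=y-x$, $a:=Ae^{-\Lambda x_2}\ge10$ and
$\Delta:=y_1^2-x_1^2$. Then $|\Delta|\le\min\{1,2|d_1|\}$ and
$-2\le d_2\le-\Lambda^{-1}\log(1+\Delta/a)$. The function
$t\mapsto a\Lambda t+t^2/2$ increases on $[-2,\infty)$. Moreover,
$-\log(1+s)\le-s+s^2$ and $|\log(1+s)|\le2|s|$ for $|s|\le1/10$. Therefore
\[
 \ip{\nabla h(x)}d+\frac{\|d\|^2}2
 =\Delta-\frac{d_1^2}2+a\Lambda d_2+\frac{d_2^2}2
 \le-\frac{d_1^2}2+\frac{\Delta^2}a+\frac{2\Delta^2}{a^2}\le0,
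\]
and (F1) gives the first claim.

Now suppose that $\beta p\in\partial^K_{\beta,\gamma'}h(x)$ with
$x\in(-1,1)\times(-1,0]$. Since $\nabla^2h\preceq2I$, Lemma~\ref{lem:nec} gives
$p=\theta\nabla h(x)$ with $\theta\ge\gamma'/2$. Taking $\lambda=1$ and $d=e_2$
in \eqref{eq:sd}, we obtain
$a>\theta a\Lambda-\frac1{2\beta}\ge2a-\frac1{2\beta}$. This contradicts
$a\ge A\ge1/\beta$.
\end{example}

\subsection{Sufficient conditions and the lower bound}

Strong subgradients will be obtained from balls that enclose a sublevel set.

\begin{lemma}\label{lem:ball}
Let $h:\R^n\to\R$ be strongly quasiconvex with modulus $\gamma$, and let
$S_h(x)\subset\B(c,R)$ with $R=\|x-c\|$. Given $y=x+d$, put
$\Pi:=\|y-c\|^2-R^2$.
\begin{itemize}
\item[$(a)$] Inequality \eqref{eq:sd} holds for $p=\gamma(x-c)$, this $d$ and all
$\lambda\in[0,1]$ if $\Pi\le0$. It also holds if
$h(y)-h(x)\ge\frac\gamma2\Pi-\eta$, where
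\[
 0\le\eta\le\min\Big\{\frac\gamma4\Pi,\
 \frac12\Big(\gamma+\frac1\beta\Big)\|d\|^2\Big\}.
\]
\item[$(b)$] If $\Pi>0$, $z\in S_h(x)$, $\|z-c\|=R$ and $\ell:=\|y-z\|$, then
\[
 h(y)-h(x)\ge\frac\gamma4\min\{\Pi,\ell^2\}\quad\text{and}\quad
 h(y)-h(x)\ge\frac\gamma2\Pi-\frac{\gamma\Pi^2}{4\ell^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ We have $\ip pd+\frac\gamma2\|d\|^2=\frac\gamma2\Pi$, which settles the
case $\Pi\le0$. The other case follows from
\[
 (1-\lambda)\frac\gamma2\Pi+\frac{\lambda^2}2\Big(\gamma+\frac1\beta\Big)\|d\|^2
 \ge\big(2(1-\lambda)+\lambda^2\big)\eta\ge\eta .
\]

$(b)$ Let $\mu:=\min\{\Pi,\ell^2\}$ and $w:=z+t(y-z)$ with $1-\mu/\ell^2<t\le1$.
Then $\|w-c\|^2-R^2=t\Pi-t(1-t)\ell^2>0$, so $h(w)>h(x)\ge h(z)$. Apply (F2) and
let $t\downarrow1-\mu/\ell^2$. This gives
$h(y)-h(x)\ge\frac\gamma4(2\mu-\mu^2/\ell^2)$. The last bracket is at least $\mu$
and at least $2\Pi-\Pi^2/\ell^2$.
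\end{proof}

Continuous strongly quasiconvex functions on $\R^n$ have compact sublevel sets
\cite[Theorem 1]{L}. The next result shows that $\cD^\beta(h)$ meets every
nonempty level set, for every $\beta$.

\begin{proposition}\label{prop:circum}
Let $h:\R^n\to\R$ be continuous and strongly quasiconvex with modulus $\gamma$.
Let $t\ge\min h$, and let $\B(c,R)$ be the smallest ball containing
$S:=\{h\le t\}$. If $x\in S$ and $\|x-c\|=R$, then
$\beta\gamma(x-c)\in\partial^{\R^n}_{\beta,\gamma}h(x)$ for all $\beta>0$. In
particular, $\cD^\beta(h)=\R$ when $n=1$.
\end{proposition}

\begin{proof}
Since $x$ is a boundary point of $S$, we have $S=S_h(x)$. Let $r:=\|y-c\|>R$.
Some $z\in S$ with $\|z-c\|=R$ satisfies $\ip{z-c}{y-c}\le0$, since otherwise a
small shift of $c$ towards $y$ would give a smaller enclosing ball. Thus
$\ell^2\ge r^2+R^2\ge\Pi$. The number $\eta:=\gamma\Pi^2/(4\ell^2)$ satisfies
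$\eta\le\frac\gamma4\Pi$ and
\[
 \eta\le\frac\gamma4(r-R)^2\,\frac{(r+R)^2}{r^2+R^2}\le\frac\gamma2\|y-x\|^2 ,
\]
so Lemma~\ref{lem:ball} applies. If $n=1$, every $x$ is an endpoint of $S_h(x)$
by \eqref{eq:sqc}.
\end{proof}

\begin{proposition}\label{prop:slack}
Let $h\in\cQ_\gamma$ and $S_h(x)\subset\B(c,R)$ with $R=\|x-c\|>0$. Suppose that
\begin{itemize}
\item[$(a)$] $\gamma R<\|\nabla h(x)\|$, or
\item[$(b)$] $\gamma R=\|\nabla h(x)\|$ and $\nabla h$ is Lipschitz near $x$.
\end{itemize}
Then $x\in\cD^\beta(h)$ for all sufficiently small $\beta$.
\end{proposition}

\begin{proof}
The point $x$ maximizes $\|\cdot-c\|$ on $S_h(x)$, so $\nabla h(x)$ is a positive
multiple of $x-c$. We check \eqref{eq:sd} for $p=\gamma(x-c)$. By
Lemma~\ref{lem:ball}$(a)$, it suffices to consider $y=x+d$ with
$\rho:=\|y-c\|-R>0$. Note that $\rho\le\|d\|$ and $\Pi=2R\rho+\rho^2$.

The projection $y'$ of $y$ onto $\B(c,R)$ satisfies $h(y')\ge h(x)$ by
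continuity. Integrating along $[y',y]$ gives
$h(y)-h(x)\ge\rho(\|\nabla h(x)\|-\omega)$. Here $\omega\to0$ as $d\to0$, and
$\omega=O(\|d\|)$ in case $(b)$. In both cases there are $C,r>0$ such that
\[
 h(y)-h(x)\ge\frac\gamma2\Pi-C\rho\|d\|\qquad\text{for }\|d\|\le r .
\]
We may assume that $Cr\le\gamma R/2$. If $2C\beta\le1$, then
Lemma~\ref{lem:ball}$(a)$ applies with $\eta=C\rho\|d\|$.

For $\|d\|>r$ we have $\Pi\le C_1\|d\|^2$ with $C_1:=1+2R/r$. Maximizing over
$\lambda\in\R$, we see that the right side of \eqref{eq:sd} is at most
\[
 \frac{\beta\gamma^2\Pi^2}{8\|d\|^2}
 \le\frac{\beta\gamma^2C_1^2}8\min\{\Pi,\|d\|^2\}.
\]
If $\beta\gamma C_1^2\le2$, we conclude by Lemma~\ref{lem:ball}$(b)$ with $z=x$.
\end{proof}

\begin{remark}\label{rem:1}
Let $h\in\cQ_\gamma$ and $x\in\R^n$. Apply Proposition~\ref{prop:slack} to the
ball \eqref{eq:ball}, or Proposition~\ref{prop:circum} if $x=x^*$. If
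$h\in C^{1,1}$, we obtain $x\in\cD^\beta(h)$ for small $\beta$. If
$0<\gamma'<\gamma$, we obtain $\partial^{\R^n}_{\beta,\gamma'}h(x)\ne\emptyset$
for small $\beta$, with no further smoothness. In both cases, the threshold for
$\beta$ depends on $h$ and $x$.
\end{remark}

We now reach the main result of this section.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\alpha\in[0,1]$ and $h\in\cQ_\gamma\cap C^{1,\alpha}$. Then
\[
 \cH^{1+(n-1)\alpha}\big(\cD^\beta(h)\big)>0
 \quad\text{for all sufficiently small }\beta>0 .
\]
\end{theorem}

\begin{proof}
Put $q_x(y):=h(x)+\ip{\nabla h(x)}{y-x}+\frac\gamma2\|y-x\|^2$. We distinguish
two cases.

\textbf{(i).} Suppose that $h\ge q_x$ on $S_h(x)$ for every $x$. We claim that
$\psi:=h-\frac\gamma2\|\cdot\|^2$ is convex. Fix a line and split it at the
minimizer of $h$ on it. On the half-line where $h$ increases, we have
$\psi(s)\ge\psi(t)+\psi'(t)(s-t)$ for $s<t$. This property survives the
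subtraction of an affine function. It therefore prevents $\psi$ minus one of its
chords from having a positive interior maximum. So $\psi$ is convex on this
half-line and, by symmetry, on the other one. As $\psi'$ is continuous, the claim
follows.

Hence $h\ge q_x$ everywhere. This gives \eqref{eq:sd} with $p=\nabla h(x)$, and
so $\cD^\beta(h)=\R^n$.

\textbf{(ii).} Suppose that $h-q_{x_0}$ is negative somewhere on $S:=S_h(x_0)$.
By (F1), it is nonnegative on the boundary of $S$. So, for small $\varepsilon>0$
and all small $v\in\R^n$, the function
$h-q_{x_0}-\frac\varepsilon2\|\cdot\|^2-\ip v\cdot$ attains its minimum over $S$
at an interior point $x_1$. By the Fermat rule, $x_1=x^*$ for at most one $v$.
We choose another one, so that $\nabla h(x_1)\ne0$. Minimality gives
\[
 0\ge h(y)-h(x_1)\ge\ip{\nabla h(x_1)}{y-x_1}
 +\frac{\gamma+\varepsilon}2\|y-x_1\|^2,\quad\forall\,y\in S_h(x_1).
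\]
Set $c_1:=x_1-\nabla h(x_1)/(\gamma+\varepsilon/2)$. It follows that $x_1$ is the
unique point of $S_h(x_1)$ farthest from $c_1$. Also
$0<\gamma\|x_1-c_1\|<\|\nabla h(x_1)\|$.

Let $Y$ be the hyperplane through $c_1$ orthogonal to $\nabla h(x_1)$. For
$(t,c)\in\R\times Y$ near $(h(x_1),c_1)$, let $x=x(t,c)$ be a point of
$\{h\le t\}$ farthest from $c$. Since $x_1$ is a limit of points with
$h<h(x_1)$, compactness and uniqueness give $x(t,c)\to x_1$ as
$(t,c)\to(h(x_1),c_1)$. Thus, for $(t,c)$ in a neighborhood of that point,
Proposition~\ref{prop:slack}$(a)$ shows that $x\in\bigcup_{k\ge1}\cD^{1/k}(h)$.
Moreover, $t=h(x)$, and $c$ is the point where the line $x+\R\nabla h(x)$ meets
$Y$:
\[
 c=\Gamma(x):=x-\frac{\ip{x-c_1}{\nabla h(x_1)}}
 {\ip{\nabla h(x)}{\nabla h(x_1)}}\,\nabla h(x).
\]

On a small ball $V$ centered at $x_1$, the function $h$ is Lipschitz and $\Gamma$
is $\alpha$-H\"older. Hence $(h,\Gamma):V\to\R\times Y$ sends a set of diameter
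$r$ to a set of outer Lebesgue measure at most $Cr^{1+(n-1)\alpha}$. The image of
$V\cap\bigcup_k\cD^{1/k}(h)$ contains an open set. So
$\cH^{1+(n-1)\alpha}(\cD^{1/k}(h))>0$ for some $k$, and
$\cD^\beta(h)\supset\cD^{1/k}(h)$ for $\beta\le1/k$.
\end{proof}

\section{Functions with Few Strong Subgradients}\label{sec:4}

In this section $n\ge2$, $m:=n-1$ and $\alpha\in[0,1)$. Let $\cA$ be the set of
$C^\infty$ functions that belong to $\cQ_{\gamma_1}$ for some $\gamma_1>\gamma$.
For an integer $k\ge1$, define
\begin{align*}
 \cD_k(h)&:=\{x:\ \partial^{\B(x,1/k)}_{1/k,\gamma}h(x)\ne\emptyset\},\\
 P_k(h)&:=\{x:\ (h(x+d)-h(x))^+\ge\ip{\nabla h(x)}d-\tfrac k2\|d\|^2
 \ \text{ for all }\|d\|\le1/k\}.
\end{align*}
Note that $\cD(h)=\bigcup_k\cD_k(h)$.

The construction has two parts. First we perturb a function of $\cA$ so that
$P_k$ becomes small. Then we flatten its level sets, outside another small set,
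until (F3) is almost an equality in some direction. This forces $\theta$ in
Lemma~\ref{lem:nec} to be close to $1$, and so the remaining points of $\cD_k$
must lie near $P_k$.

\subsection{Basic perturbation tools}

\begin{lemma}\label{lem:closed}
Let $h_i\to h$ in $C^1$, $x_i\to x$ and $\nabla h(x)\ne0$.
\begin{itemize}
\item[$(a)$] If $x_i\in\cD_k(h_i)$ for all $i$, then $x\in\cD_k(h)$. The same
holds for $P_k$.
\item[$(b)$] Suppose that $h_i\in C^2$, $x_i\in\cD_k(h_i)$, and there are unit
vectors $v_i\perp\nabla h_i(x_i)$ with
$\limsup_i\nabla^2h_i(x_i)[v_i]\le\gamma$. Then $x\in P_k(h)$.
\item[$(c)$] If $h\in C^2$ and $x\in P_k(h)$, then $\nabla^2h(x)\succeq-kI$.
\end{itemize}
\end{lemma}

\begin{proof}
If $x_i\in\cD_k(h_i)$, then for large $i$ Lemma~\ref{lem:nec} shows that
\eqref{eq:sd} holds with $p_i=\theta_i\nabla h_i(x_i)$ and $\theta_i\in(0,1]$. We
pass to the limit along a subsequence. The inequality defining $P_k$ also passes
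to the limit, so $(a)$ holds. In $(b)$, Lemma~\ref{lem:nec} gives
$\theta_i\to1$, and we take $\lambda=1$. For $(c)$, Taylor's formula gives
$\nabla^2h(x)[v]\ge-k\|v\|^2$ when $\ip{\nabla h(x)}v>0$. Symmetry and continuity
give it for all $v$.
\end{proof}

Write $x=(x',x_n)\in\R^m\times\R$. At points where the partial derivative
$u_{x_n}$ is nonzero, let $L_u(x):\R^m\to\R^n$ send $w$ to the unique vector
orthogonal to $\nabla u(x)$ whose first $m$ coordinates are $w$. We set
\[
 T_u:=L_u^\top\nabla^2u\,L_u,\qquad G_u:=L_u^\top L_u .
\]
Thus $T_u$ is the Hessian of $u$ in the directions tangent to its level sets. By
(F3), $T_u\succ\gamma G_u$ for $u\in\cA$. The next lemma shows that only these
directions matter for staying in $\cA$.

\begin{lemma}\label{lem:stable}
Let $u\in\cA$, and let $Z$ be a compact set on which $u_{x_n}\ne0$. Let
$u_\delta\in C^\infty$ coincide with $u$ outside $Z$ and tend to $u$ in $C^1$ as
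$\delta\downarrow0$. Suppose that, uniformly on $Z$,
\[
 \nabla^2u_\delta\succeq H_\delta-o(1)I
 \quad\text{and}\quad
 L_u^\top H_\delta L_u\succeq B\succ\gamma G_u ,
\]
where the symmetric matrices $H_\delta(x)$ are uniformly bounded, and $B$ is
continuous and independent of $\delta$. Then $u_\delta\in\cA$ for small $\delta$.
\end{lemma}

\begin{proof}
We may assume that $Z\neq\emptyset$. Choose $\gamma<\gamma_1<\gamma_2$ such that
$u\in\cQ_{\gamma_2}$ and $B\succeq\gamma_2G_u$ on $Z$. Put $H_\delta:=\nabla^2u$
outside $Z$. Then $H_\delta(z)[v]\ge\gamma_2\|v\|^2$ for all $z\in\R^n$ and
$v\perp\nabla u(z)$. If the claim fails, (F1) provides, along a sequence
$\delta\to0$, points $x_\delta\ne y_\delta$ with
\begin{equation}\label{eq:bad}
 u_\delta(y_\delta)\le u_\delta(x_\delta),\qquad
 \ip{\nabla u_\delta(x_\delta)}{y_\delta-x_\delta}
 >-\frac{\gamma_1}2\|y_\delta-x_\delta\|^2 .
\end{equation}

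Let $t:=\max_Zu+1$, and take $\delta$ so small that $|u_\delta-u|<1$. If
$u_\delta(x_\delta)>t$, then $x_\delta\notin Z$ and
$u(y_\delta)\le u(x_\delta)$, so \eqref{eq:bad} contradicts (F1) for $u$. Hence
both points stay in the compact set $\{u\le t+1\}$, and we may assume that they
converge. By \eqref{eq:bad}, (F1) and $\gamma_1<\gamma_2$, they have the same
limit $x$.

We may also assume that
$v_\delta:=(y_\delta-x_\delta)/\|y_\delta-x_\delta\|\to v$. The two inequalities
in \eqref{eq:bad} give $\ip{\nabla u(x)}v=0$. Together with Taylor's formula,
they also give $z_\delta\in[x_\delta,y_\delta]$ with
\[
 \nabla^2u_\delta(z_\delta)[v_\delta]<\gamma_1 .
\]
If $x\notin Z$, the left side tends to $\nabla^2u(x)[v]\ge\gamma_2$. If
$x\in Z$, then $\nabla u(x)\ne0$, so $v_\delta$ is within $o(1)$ of
$\nabla u(z_\delta)^\perp$. Since $H_\delta$ is bounded near $x$, the left side
is then at least $\gamma_2-o(1)$. Both cases are impossible.
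\end{proof}

Our perturbations are sums of terms $\zeta=\delta^2a\,W(\Phi/\delta)$. Here $a$
is smooth with compact support, and $\Phi:\R^n\to\R^q$ and $W:\R^q\to\R$ are
smooth. If $\|\nabla^2W\|\le M$ with $M\ge1$, differentiation and interpolation
give
\begin{equation}\label{eq:osc}
 \|\zeta\|_{C^1}=O(\delta),\quad
 \nabla^2\zeta=a\,(\Phi')^\top\nabla^2W(\Phi/\delta)\,\Phi'+O(\delta),\quad
 \|\zeta\|_{C^{1,\alpha}}=O(\delta^{1-\alpha}M^\alpha).
\end{equation}
The constants depend on $a$ and $\Phi$, but they depend on $W$ only through
$\sup|W|$ and $\sup\|\nabla W\|$. We use two profiles $W$. The first one is
convex in one variable wherever it fails to be concave in the other.

\begin{lemma}\label{lem:profile}
There are a smooth doubly periodic function $\Psi(y,t)$ and $\kappa\in(0,1)$ such
that $|\Psi_{yy}|\le1$ and, at every point, $\Psi_{yy}>\kappa$ or
$\Psi_{tt}<-\kappa$.
\end{lemma}

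\begin{proof}
Let $\varphi(y):=-\frac14\cos2y-\frac1{16}\cos4y$, so that
$\varphi''(y)=2-10\sin^2y+8\sin^4y\in[-\frac98,2]$. Define
\[
 \Psi(y,t):=\tfrac1{18}\big(16\sin y\sin t+\varphi(y)-\varphi(t)\big).
\]
Then $|\Psi_{yy}|\le1$. If $\Psi_{yy}\le0\le\Psi_{tt}$ at some point, then
\[
 -\tfrac98\le\varphi''(y)\le16\sin y\sin t\le-\varphi''(t)\le\tfrac98 .
\]
In particular $\varphi''(y),\varphi''(t)\le\frac98$, which forces
$\sin^2y,\sin^2t\ge\frac7{80}$. But then
$16|\sin y\sin t|\ge\frac75>\frac98$, a contradiction. So
$\max\{\Psi_{yy},-\Psi_{tt}\}$ is positive, and compactness yields $\kappa$.
\end{proof}

The second profile concentrates its convexity on short intervals. Fix
$s>1+m\alpha$, choose $\sigma\in(\alpha,1)$ with $1+m\sigma<s$, and put
$r:=\delta^{1/\sigma}$. For small $\delta$, let $\nu_\delta\ge0$ be smooth and
$1$-periodic, with mean $1$, supported within $r/\delta$ of $\mathbb Z$, and of
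size $O(\delta/r)$. Let $W_\delta$ be the periodic function of mean zero with
\[
 W_\delta''=\nu_\delta-1 .
\]
Then $|W_\delta|,|W_\delta'|\le2$. For this profile, the last bound in
\eqref{eq:osc} is $O(r^{\sigma-\alpha})$, which tends to $0$.

Let $Q$ be a closed ball, and let $(\phi_1,\dots,\phi_n):Q\to\R^n$ be a fixed
bi-Lipschitz embedding. Then, as $\delta\downarrow0$,
\begin{equation}\label{eq:cover}
 \cH^s_\infty\big(\{x\in Q:\ \nu_\delta(\phi_j(x)/\delta)\ne0
 \text{ for }j=1,\dots,m\}\big)=O(r^{s-1-m\sigma})\to0 .
\end{equation}
Indeed, the image of this set lies within $O(r)$ of $O(\delta^{-m})$ segments of
bounded length. So the set is covered by $O(\delta^{-m}r^{-1})$ balls of radius
$O(r)$.

\subsection{Approximation on a ball}

Fix $k$, $s>1+m\alpha$ and a closed ball $Q$. Let
$\cA_Q:=\{u\in\cA: u_{x_n}\ne0\text{ on }Q\}$ and $P(u):=P_k(u)\cap Q$.
Neighborhoods of functions are taken in $C^{1,\alpha}$. For $u\in\cA_Q$,
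Lemma~\ref{lem:closed}$(a)$ shows that $P(u)$ is compact and that
\begin{equation}\label{eq:usc}
 P(u)\subset O,\ O\text{ open}\quad\Longrightarrow\quad
 P(v)\subset O\ \text{ for all $v$ near $u$.}
\end{equation}

We begin by making $T_u$ large and nearly isotropic on the set $P$.

\begin{lemma}\label{lem:steer}
Let $u\in\cA_Q$ and $A>0$. Every neighborhood of $u$ contains some $v\in\cA_Q$
with $\|T_v-T_u-AI\|<1$ on $P(v)$.
\end{lemma}

\begin{proof}
It suffices to obtain $\|T_v-T_u-AE\|<1/m$ on $P(v)$, where $E=e_je_j^\top$ and
$j\le m$ is given. Indeed, we can then treat $j=1,\dots,m$ in turn and add the
estimates. Each one holds near the corresponding set $P$, so by \eqref{eq:usc} it
holds on the later sets $P$ if the later perturbations are small enough.

Choose $\rho\in(0,1)$ with $T_u-4\rho AI\succ\gamma G_u$ on $Q$. Shrink the given
neighborhood to an open one $\cU$ such that $v_{x_n}\ne0$ and
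$T_u-4\rho AI\succ\gamma G_v$ on $Q$ for all $v\in\cU$. Put
$\varepsilon:=\min\{\rho A,1/(2m)\}$. We construct $u_i\in\cA\cap\cU$ and
positive smooth functions $f_i$ such that
\begin{align}
 \|T_{u_i}-T_u-(A-f_i)E\|&<\varepsilon &&\text{on }Q,\label{eq:I}\\
 f_i&<(1+\rho)A(1-\kappa\rho)^i &&\text{on }P(u_i).\label{eq:II}
\end{align}
For large $i$, the function $v=u_i$ then has the required property.

Start with $u_0:=u$ and $f_0:=A$. Suppose that $v:=u_i$ and $f:=f_i$ have been
found. Since $(1+\rho)^2\le1+3\rho$, \eqref{eq:I} and \eqref{eq:II} give
\[
 T_v-\rho fE\succeq T_u-4\rho AI\succ\gamma G_v\quad\text{on }P(v).
\]
Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on an open set
$O\supset P(v)$. Take its compact support $Z$ so close to $P(v)$ that
$v_{x_n}\ne0$, $T_v-\rho fE\succ\gamma G_v$ and the bound in \eqref{eq:II} all
hold on $Z$. Then choose $N$ so large that
\begin{equation}\label{eq:N}
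 \nabla^2v[e_n]-\kappa\rho fN^2v_{x_n}^2<-k-1\quad\text{on }Z.
\end{equation}
With $\Phi(x):=(x_j,Nv(x))$, define
\[
 v_\delta:=v+\delta^2\rho\chi f\,\Psi(\Phi/\delta).
\]

By \eqref{eq:osc}, $v_\delta\to v$ in $C^{1,\alpha}$ and
$\nabla^2v_\delta=H_\delta+O(\delta)$, where the matrices
$H_\delta:=\nabla^2v+\rho\chi f\,(\Phi')^\top\nabla^2\Psi\,\Phi'$ are uniformly
bounded on compact sets. Here and below, derivatives of $\Psi$ are evaluated at
$\Phi/\delta$. Since $\Phi'L_vw=(w_j,0)$ and $\Phi'e_n=(0,Nv_{x_n})$, we have
\[
 L_v^\top H_\delta L_v=T_v+\rho\chi f\,\Psi_{yy}E,\qquad
 H_\delta[e_n]=\nabla^2v[e_n]+\rho\chi fN^2v_{x_n}^2\Psi_{tt}.
\]
Lemma~\ref{lem:stable}, with $B=T_v-\rho fE$, gives $v_\delta\in\cA\cap\cU$ for
small $\delta$. As $L_{v_\delta}=L_v+O(\delta)$ on $Q$, we also have
$T_{v_\delta}=T_v+\rho\chi f\Psi_{yy}E+O(\delta)$ there. Since $Q$ is compact,
the strict inequality \eqref{eq:I} persists, for small $\delta$, with
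\[
 u_{i+1}:=v_\delta,\qquad f_{i+1}:=f\,(1-\rho\chi\Psi_{yy})>0 .
\]

Finally, $P(v_\delta)\subset O$ for small $\delta$, by \eqref{eq:usc}. At a point
of $P(v_\delta)$, \eqref{eq:N} and Lemma~\ref{lem:closed}$(c)$ rule out
$\Psi_{tt}<-\kappa$. Hence $\Psi_{yy}>\kappa$ there, and \eqref{eq:II} follows
for $i+1$.
\end{proof}

The curvature gained in this way is now spent on creating concavity.

\begin{lemma}\label{lem:smallP}
Let $u\in\cA_Q$ and $\varepsilon>0$. Every neighborhood of $u$ contains a
function of $\cA_Q$ whose set $P$ has content $\cH^s_\infty$ less than
$\varepsilon$.
\end{lemma}

\begin{proof}
Shrink the neighborhood to an open one $\cU$, and choose $M$, so that on $Q$ we
have $\|T_u\|+1\le M$, and $v_{x_n}\neq0$ and $\|L_v\|\le M$ for all $v\in\cU$.
Take $A$ with
\[
 \frac A{2n}>M+1+\gamma M^2+k(M+1)^2,
\]
and put $A':=(1-\frac1{2n})A$. Lemma~\ref{lem:steer} gives $v\in\cA\cap\cU$ such
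that, on $P(v)$,
\begin{equation}\label{eq:TA}
 \|T_v-AI\|<M,\qquad\text{and hence}\qquad T_v-A'I\succ\gamma G_v .
\end{equation}
Choose $\chi$, $O$ and $Z$ as in the previous proof, so that $v_{x_n}\ne0$ and
both inequalities in \eqref{eq:TA} hold on $Z$.

Project the standard basis of $\R^n$ onto the hyperplane of vectors with zero
sum, and identify this hyperplane isometrically with $\R^m$. We obtain vectors
$w_1,\dots,w_n\in\R^m$ with $\sum_jw_jw_j^\top=I$, $\|w_j\|^2=1-1/n$ and
$\ip{w_i}{w_j}=-1/n$ for $i\ne j$. Set
\[
 \phi_j(x):=\ip{w_j}{x'}+Nv(x),\qquad
 d_j(x):=L_v(x)w_j+\frac{e_n}{nNv_{x_n}(x)} .
\]
Then $\ip{\nabla\phi_i}{d_j}$ equals $1$ if $i=j$ and $0$ otherwise. Fix $N$ so
large that, on $Q\cap Z$,
\[
 \|d_j\|\le M+1,\qquad
 \nabla^2v[d_j]\le T_v[w_j]+1\le\Big(1-\frac1n\Big)A+M+1 .
\]
Define $v_\delta:=v+\delta^2A'\chi\sum_{j=1}^nW_\delta(\phi_j/\delta)$. By
\eqref{eq:osc},
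\[
 \nabla^2v_\delta=\nabla^2v+A'\chi\sum_{j=1}^n
 \big(\nu_\delta(\phi_j/\delta)-1\big)\nabla\phi_j\nabla\phi_j^\top+O(\delta).
\]
Lemma~\ref{lem:stable} applies with
$H_\delta=\nabla^2v-A'\chi\sum_j\nabla\phi_j\nabla\phi_j^\top$ and
$B=T_v-A'I$. Thus, for small $\delta$, we have $v_\delta\in\cA\cap\cU$ and
$P(v_\delta)\subset O$.

Suppose that $x\in P(v_\delta)$ and $\nu_\delta(\phi_j(x)/\delta)=0$ for some
$j$. For small $\delta$, we get
\[
 \nabla^2v_\delta(x)[d_j]=\nabla^2v(x)[d_j]-A'+O(\delta)
 \le M+1-\frac A{2n}+O(\delta)<-k\|d_j\|^2 ,
\]
which contradicts Lemma~\ref{lem:closed}$(c)$. So $P(v_\delta)$ lies in the set
appearing in \eqref{eq:cover}. The map $(\phi_1,\dots,\phi_n)$ is an invertible
linear image of $x\mapsto(x',v(x))$. The latter is bi-Lipschitz on $Q$ by the
mean value theorem, because $|v_{x_n}|$ is bounded away from zero there. Hence
\eqref{eq:cover} completes the proof.
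\end{proof}

It remains to flatten the level sets.

\begin{proposition}\label{prop:dense}
Let $u\in\cA_Q$ and $\varepsilon>0$. Every neighborhood of $u$ contains some
$v\in\cA_Q$ with $\cH^s_\infty(\cD_k(v)\cap Q)<\varepsilon$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:smallP}, we may assume that $P(u)$ lies in an open set $O$ with
$\cH^s_\infty(O)<\varepsilon/2$. Let $Z$ be a slightly larger concentric closed
ball on which $u_{x_n}\ne0$. Let $0\le\chi\le1$ be a smooth cutoff supported in
$Z$ and equal to $1$ on $Q$.

For every large integer $i$, the matrix $B_i:=T_u-(\gamma+1/i)G_u$ is positive
definite on $Z$. We claim that it is a finite sum
\[
 B_i(x)=\sum_jb_j(x)\,w_jw_j^\top,\qquad x\in Z,
\]
with smooth $b_j\ge0$ and constant $w_j\in\R^m$. To see this, take a basis of the
symmetric matrices of the form $\{z_jz_j^\top\}$. Its sum $\Sigma$ is positive
definite. Given $x_0\in Z$, the vectors $w_j:=B_i(x_0)^{1/2}\Sigma^{-1/2}z_j$
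give another such basis, with sum $B_i(x_0)$. The coordinates of $B_i(x)$ in this
basis are smooth and positive near $x_0$, and a partition of unity proves the
claim.

Put $\tilde w_j:=(w_j,0)\in\R^n$ and
$u_\delta:=u+\delta^2\chi\sum_jb_jW_\delta(\ip{\tilde w_j}x/\delta)$. By
\eqref{eq:osc},
\[
 \nabla^2u_\delta=H+\chi\sum_jb_j\,\nu_\delta(\ip{\tilde w_j}x/\delta)\,
 \tilde w_j\tilde w_j^\top+O(\delta),\qquad
 H:=\nabla^2u-\chi\sum_jb_j\tilde w_j\tilde w_j^\top .
\]
We have $L_u^\top HL_u\succeq(\gamma+1/i)G_u$ on $Z$, with equality on $Q$. So
$u_\delta\in\cA_Q$ for small $\delta$, by Lemma~\ref{lem:stable}.

Call $w_j$ active at $x$ if $\nu_\delta(\ip{\tilde w_j}x/\delta)\ne0$. Let
$F_\delta$ be the set of points of $Q$ at which the active vectors span $\R^m$.
Apply \eqref{eq:cover}, with $\phi_n=x_n$, to each basis that can be extracted
from the $w_j$. This shows that $\cH^s_\infty(F_\delta)\to0$.

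For $x\in Q\setminus F_\delta$, choose a unit vector $w\in\R^m$ orthogonal to the
active vectors, and put $\xi:=L_{u_\delta}(x)w$. Then $\xi$ is orthogonal to
$\nabla u_\delta(x)$ and to each active $\tilde w_j$. Also $\|\xi\|\ge1$ and
$\xi=L_u(x)w+O(\delta)$. Hence, for small $\delta$ and uniformly in $x$,
\[
 \nabla^2u_\delta(x)[\xi]=H(x)[\xi]+O(\delta)\le(\gamma+2/i)\|\xi\|^2 .
\]

For each $i$, fix such a $\delta$ and rename $u_\delta,F_\delta$ as $u_i,F_i$. We
can do this so that $u_i\to u$ in $C^{1,\alpha}$ and
$\cH^s_\infty(F_i)<\varepsilon/2$. By Lemma~\ref{lem:closed}$(b)$, every cluster
point of a sequence $x_i\in(\cD_k(u_i)\cap Q)\setminus F_i$ lies in $P(u)$. Thus
$\cD_k(u_i)\cap Q\subset O\cup F_i$ for large $i$, and we take $v=u_i$.
\end{proof}

\subsection{Sharpness of the lower bound}

Let $X_\alpha$ be the closure of $\cA$ in $C^{1,\alpha}$. Since \eqref{eq:sqc}
passes to limits, $X_\alpha\subset\cQ_\gamma$. Every $C^\infty$ function
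$h\in\cQ_\gamma$, for instance $\frac\gamma2\|\cdot\|^2$, belongs to $X_\alpha$,
because $(1+\varepsilon)h\in\cA$.

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $\gamma>0$.
\begin{itemize}
\item[$(a)$] For each $\alpha\in[0,1)$, all functions $h$ in a dense $G_\delta$
subset of $X_\alpha$ satisfy $\dim\cD(h)=1+(n-1)\alpha$. Consequently,
\[
 \min_{h\in\cQ_\gamma\cap C^{1,\alpha}}\dim\cD(h)=1+(n-1)\alpha,
 \qquad\forall\,\alpha\in[0,1].
\]
\item[$(b)$] There is $h\in\cQ_\gamma$ that belongs to $C^{1,\alpha}$ for every
$\alpha<1$ and for which $\cD(h)$ has Lebesgue measure zero.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ Take a closed ball $Q$ with rational center and radius, an index
$\ell\le n$, an integer $k\ge1$, and rationals $s>1+m\alpha$ and
$\varepsilon>0$. Consider
\[
 U:=\{h\in X_\alpha:\ h_{x_\ell}\ne0\text{ on }Q\},\qquad
 V:=\{h\in U:\ \cH^s_\infty(\cD_k(h)\cap Q)<\varepsilon\}.
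\]
The set $U$ is open in $X_\alpha$, and so is $V$, by
Lemma~\ref{lem:closed}$(a)$. After relabeling the coordinates,
Proposition~\ref{prop:dense} shows that $V$ is dense in $U$. Hence
$V\cup(X_\alpha\setminus\operatorname{cl}U)$ is open and dense. By Baire's
theorem, these countably many sets have a dense intersection. Let $h$ belong to
it.

Each $x\ne x^*$ lies in a ball $Q$ as above on which some $h_{x_\ell}$ does not
vanish. For this pair $(Q,\ell)$ we have $h\in U$, so $h\in V$ for all $k$, $s$
and $\varepsilon$. Thus $\cH^s(\cD_k(h)\cap Q)=0$. Taking countable unions, we
obtain $\dim\cD(h)\le1+m\alpha$. Theorem~\ref{thm:lower} gives the reverse
inequality, and it also covers $\alpha=1$.

$(b)$ Repeat the argument with $s=n$ in the closure of $\cA$ in the Fr\'echet
space $\bigcap_{\alpha<1}C^{1,\alpha}$. Every neighborhood in this space contains
one defined by a single exponent $\alpha<1$. Since $n>1+m\alpha$,
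Proposition~\ref{prop:dense} applies.
\end{proof}

By Remark~\ref{rem:1}, the regularity in $(b)$ cannot be raised to $C^{1,1}$. The
same remark shows that $\gamma$ is the largest modulus of each function
constructed in the proof.

\section{Optimality Conditions}\label{sec:5}

Consider the problem
\begin{equation}\label{eq:P}\tag{P}
 \text{minimize }f(x)\quad\text{subject to}\quad g_j(x)\le b_j,\ \ j=1,\dots,q,
\end{equation}
with $f\in C^1$ and $g_j\in\cQ_\gamma$. Let $\Omega$ be its feasible set,
$N(\Omega,\bar x)$ the normal cone at $\bar x\in\Omega$, and $I(\bar x)$ the set
of active indices. Horizon subdifferentials of $C^1$ functions equal $\{0\}$. So
the generalized FJ condition of \cite[Definition 4]{LR} asks for
$\gamma_0,\mu_j\ge0$ with $\gamma_0+\sum_{j\in I(\bar x)}\mu_j=1$ and
\begin{equation}\label{eq:FJ}\tag{G-FJ}
 0\in\gamma_0\nabla f(\bar x)+\sum_{j\in I(\bar x):\,\mu_j>0}
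 \mu_j\,\partial^{K_j}_{\beta_j,\gamma_j}g_j(\bar x).
\end{equation}
The generalized KKT condition is the case $\gamma_0>0$. The constraint
qualification of \cite{LR} becomes
\begin{equation}\label{eq:CQ}\tag{GCQ}
 N(\Omega,\bar x)=\bigcup_{\mu\ge0}\ \sum_{j\in I(\bar x):\,\mu_j>0}
 \mu_j\,\partial^{K_j}_{\beta_j,\gamma_j}g_j(\bar x),
\end{equation}
where an empty sum is $\{0\}$. We call the parameters \emph{admissible} if, for
each $j$, $\gamma_j=\gamma$, $\beta_j>0$ and $K_j$ is a neighborhood of $\bar x$.

\begin{theorem}\label{thm:one}
Let $n\ge2$ and $g\in\cQ_\gamma$, and let $\bar x$ be a point other than the
minimizer of $g$. Consider \eqref{eq:P} with the single constraint
$g(x)\le g(\bar x)$. Suppose that $\bar x$ is a local solution with
$\nabla f(\bar x)\ne0$, as is the case for $f=-\ip{\nabla g(\bar x)}{\cdot}$. The
following are equivalent:
\begin{itemize}
\item[$(a)$] \eqref{eq:CQ} holds for some admissible parameters;
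\item[$(b)$] the generalized KKT condition holds for some admissible parameters;
\item[$(c)$] \eqref{eq:FJ} holds for some admissible parameters;
\item[$(d)$] $\bar x\in\cD(g)$.
\end{itemize}
In particular, for $\alpha\in[0,1]$, the least dimension of the set of such
points $\bar x$, over $g\in\cQ_\gamma\cap C^{1,\alpha}$, is $1+(n-1)\alpha$.
\end{theorem}

\begin{proof}
Since $\nabla g(\bar x)\ne0$, we have $N(\Omega,\bar x)=\R_+\nabla g(\bar x)$,
and $-\nabla f(\bar x)$ is a positive multiple of $\nabla g(\bar x)$. Fix
admissible parameters. By Lemma~\ref{lem:nec}, every strong subgradient is also a
positive multiple of $\nabla g(\bar x)$. If one exists, \eqref{eq:CQ} holds, and
so does \eqref{eq:FJ} with $\gamma_0>0$. If none exists, the right side of
\eqref{eq:CQ} is $\{0\}$, and \eqref{eq:FJ} would force $\nabla f(\bar x)=0$. The
last assertion follows from Theorem~\ref{thm:upper}.
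\end{proof}

With several constraints, the dimension bound produces failure for almost all
data in an open set.

\begin{theorem}\label{thm:many}
Let $2\le q\le n$ and $0\le\alpha<(q-1)/(n-1)$. There are functions
$g_1,\dots,g_q\in\cQ_\gamma\cap C^{1,\alpha}$, nonempty open sets
$U\subset\R^q$ and $V\subset\R^n$, and a Lebesgue null set
$\mathcal N\subset\R^q$ with the following properties. For $b\in U$ and
$f=\ip c\cdot$ with $c\in V$:
\begin{itemize}
\item[$(a)$] problem \eqref{eq:P} has a unique solution, at which all constraints
are active, their gradients are linearly independent, and the classical KKT
multipliers are positive;
\item[$(b)$] if $b\notin\mathcal N$, then \eqref{eq:FJ} fails at this solution
for all admissible parameters.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, there is $h\in\cQ_\gamma\cap C^{1,\alpha}$ with
$\dim\cD(h)<q$. Let $z_j$ maximize $x_j$ on $\{h\le\min h+1\}$. Then
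$\nabla h(z_j)$ is a positive multiple of $e_j$. Set $g_j:=h(\cdot+z_j)$,
$g:=(g_1,\dots,g_q)$, $\bar b:=g(0)$ and $\bar c:=-\sum_j\nabla g_j(0)$.

If $g(x)=b$ and $c=-\sum_j\mu_j\nabla g_j(x)$ with all $\mu_j>0$, then (F1) gives
\[
 \ip c{y-x}\ge\frac\gamma2\Big(\sum_j\mu_j\Big)\|y-x\|^2,
 \qquad\forall\,y\in\Omega,
\]
so $x$ is the unique solution. In particular, $0$ is the unique solution for the
data $(\bar b,\bar c)$.

The origin is a limit of points with $g_j<\bar b_j$ for all $j$, and the feasible
sets for $b$ near $\bar b$ lie in a common compact set. Hence solutions exist for
$(b,c)$ near $(\bar b,\bar c)$, and they tend to $0$ as
$(b,c)\to(\bar b,\bar c)$. The gradients of the constraints are independent near
$0$, so classical multipliers exist and tend to $(1,\dots,1)$. This proves $(a)$
for small neighborhoods $U$ of $\bar b$ and $V$ of $\bar c$.

Let $\mathcal N:=g\big(\bigcup_j\cD(g_j)\big)$. This set is null, being a locally
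Lipschitz image of a set of dimension less than $q$. If $b\notin\mathcal N$, the
solution lies in no $\cD(g_j)$. Then \eqref{eq:FJ} would force $c=0$, which
contradicts $(a)$.
\end{proof}

\begin{remark}
We compare these results with those of \cite{LR}.
\begin{itemize}
\item[$(a)$] The necessary conditions in \cite[Theorems 3 and 5]{LR} assume
\eqref{eq:CQ}, and they are not contradicted. Theorem~\ref{thm:many} shows that,
for admissible parameters, this assumption cannot be replaced by linear
independence of the gradients.

\item[$(b)$] In \cite[Proposition 1]{LR}, the set $K=S_h(\bar x)\cap V$ cannot be
enlarged to a neighborhood of $\bar x$, even if $\beta$ is changed and the
gradient is rescaled. For the functions of Theorem~\ref{thm:upper}, this fails at
almost every point.

\item[$(c)$] Take $\bar x\notin\cD(g)$ and $K=\R^n$ in Theorem~\ref{thm:one}.
With the convention $\sup\emptyset=-\infty$, every hypothesis of the normal cone
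formula \cite[Theorem 1]{LR} holds for $g-g(\bar x)$ except $F_H$-regularity, and
the formula fails. So that hypothesis cannot be dropped, even for one $C^1$
strongly quasiconvex constraint with nonzero gradient.
\end{itemize}
\end{remark}

\section{Conclusions}\label{sec:6}

For $C^{1,\alpha}$ strongly quasiconvex functions on $\R^n$, with $K$ a
neighborhood and $\gamma$ the given modulus, strong subgradients are guaranteed
on a set of dimension $1+(n-1)\alpha$, and no larger dimension can be guaranteed.
For $n\ge2$, their existence at a prescribed point therefore has to be assumed or
verified, both in optimality conditions and in algorithms.

For $C^1$ functions, there are three ways to recover existence at every point.
One can take $K$ inside the sublevel set, as in \cite[Proposition 1]{LR}. One can
lower $\gamma$, or one can assume a locally Lipschitz gradient. In the last two
cases $\beta$ must be adapted to the function, as Example~\ref{ex:1} shows. We do
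not know whether the range $\alpha<(q-1)/(n-1)$ in Theorem~\ref{thm:many} is
optimal when $q<n$.

\begin{thebibliography}{99}

\bibitem{B}
\textsc{J. Benoist}, Int\'egration du sous-diff\'erentiel proximal: un contre
exemple, \emph{Canad. J. Math.}, \textbf{50}, 242--265, (1998).

\bibitem{BS}
\textsc{Z. Buczolich, S. Seuret}, Multifractal properties of typical convex
functions, arXiv:1704.02816, (2017).

\bibitem{CC}
\textsc{L. A. Caffarelli, X. Cabr\'e}, ``Fully Nonlinear Elliptic Equations''.
Amer. Math. Soc., Providence, (1995).

\bibitem{CLM}
\textsc{J. Choque, F. Lara, R. T. Marcavillaca}, A subgradient projection method
for quasiconvex minimization, \emph{Positivity}, \textbf{28}, Paper 64, (2024).

\bibitem{CLW}
\textsc{F. H. Clarke, Yu. S. Ledyaev, P. R. Wolenski}, Proximal analysis and
minimization principles, \emph{J. Math. Anal. Appl.}, \textbf{196}, 722--735,
(1995).

\bibitem{GLM}
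\textsc{S.-M. Grad, F. Lara, R. T. Marcavillaca}, Strongly quasiconvex functions:
what we know (so far), arXiv:2410.23055, version of October 2024.

\bibitem{HL}
\textsc{N. Hadjisavvas, F. Lara}, Characterizations of strongly quasiconvex
functions, arXiv:2509.21580, (2025).

\bibitem{KL}
\textsc{A. Kabgani, F. Lara}, Strong subdifferentials: theory and applications in
nonconvex optimization, \emph{J. Global Optim.}, \textbf{84}, 349--368, (2022).

\bibitem{L}
\textsc{F. Lara}, On strongly quasiconvex functions: existence results and
proximal point algorithms, \emph{J. Optim. Theory Appl.}, \textbf{192},
891--911, (2022).

\bibitem{LR}
\textsc{F. Lara, A. Ramos}, On optimality conditions for mathematical programming
problems based on strong subdifferentials, arXiv:2604.12166, (2026).

\bibitem{M}
\textsc{J. Matos Ascona, J. C. Huaccha Neyra, L. Santa Cruz Calder\'on,
H. L\'opez-L\'azaro}, First-order characterizations of strong quasiconvexity with
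the exact modulus, arXiv:2611.17477, (2026).

\bibitem{N}
\textsc{J. Nash}, $C^1$ isometric imbeddings, \emph{Ann. of Math.}, \textbf{60},
383--396, (1954).

\bibitem{P}
\textsc{B. T. Polyak}, Existence theorems and convergence of minimizing sequences
in extremum problems with restrictions, \emph{Soviet Math.}, \textbf{7}, 72--75,
(1966).

\bibitem{VNC}
\textsc{A. A. Vladimirov, Yu. E. Nesterov, Yu. N. Chekanov}, On uniformly
quasi-convex functionals, \emph{Moscow Univ. Comput. Math. Cybernet.}, no.~4,
19--30, (1978).

\bibitem{Z}
\textsc{T. Zamfirescu}, The curvature of most convex surfaces vanishes almost
everywhere, \emph{Math. Z.}, \textbf{174}, 135--139, (1980).

\end{thebibliography}

\end{document}
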